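# Sample-Optimal Omniprediction from Weak Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An omnipredictor is one forecast that competes with a hypothesis class $\mathcal H$ under every loss in a class $\mathcal L$. Omnipredictors were first built from a weak agnostic learner, at a sample cost far above that of minimizing one loss. Later algorithms reach the optimal sample complexity by enumerating the class, or by assuming an online learner or an essentially exact ERM oracle. We show that weak learning is enough. Suppose an improper learner recovers a $\gamma$ fraction of the best correlation, using outputs from a class of dimension $d$. Then $\tilde O(d/(\gamma\varepsilon)^2)$ samples and polynomial time yield a deterministic $\varepsilon$-omnipredictor, which is optimal up to logarithms. A weak learner for $\mathcal H$ itself handles all convex Lipschitz losses, and one for thresholds of $\mathcal H$ handles all bounded variation losses. We also show that this rate cannot be obtained by converting an online regret bound. With i.i.d. contexts and even a $0.99$-approximate ERM oracle, the optimal regret is $\Theta(d^{1/4}T^{3/4})$.

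## 1 Introduction

A forecast is often published before anyone knows which decisions will depend on it. Gopalan, Kalai, Reingold, Sharan and Wieder [GKR+22] formalized what such a forecast should guarantee. Write $k_\ell(v)$ for the best action under the loss $\ell$ when the outcome is $1$ with probability $v$.

**Definition.** A function $p:\mathcal X\to[0,1]$ is an $(\mathcal L,\mathcal H,\varepsilon)$-omnipredictor if
$$\mathbb E\,\ell(k_\ell(p(x)),y)\le \mathbb E\,\ell(h(x),y)+\varepsilon\qquad\text{for all }\ell\in\mathcal L,\ h\in\mathcal H .$$

Their main theorem asks very little of the underlying learning algorithm.

**Theorem ([GKR+22], informal).** A weak agnostic learner for $\mathcal H$ yields an omnipredictor for all convex Lipschitz losses, from $d\cdot\mathrm{poly}(1/\varepsilon)$ samples.

Okoroafor, Kleinberg and Kim [OKK25] showed that $\tilde O(d/\varepsilon^2)$ samples suffice statistically, even for all bounded variation losses. Here $d$ is the dimension of a class derived from $\mathcal H$. Their oracle-efficient algorithm uses $\tilde O(d/\varepsilon^4)$ samples, calls an ERM oracle for thresholds of $\mathcal H$, and outputs a randomized predictor. They asked whether the extra samples and the randomness are necessary. They also observed that their oracle for convex losses is stronger than the original one.

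Recent progress on the sample overhead comes from online learners built on exact ERM [BH26, VBRS26, Oko26]. Exact ERM is NP-hard for most classes of interest, and the procedures used in its place are approximate and improper. This leaves the question open in the model where the subject began. *Given only a weak learner, does omniprediction need more data than minimizing a single loss?*

**Our Contributions.** We show that it does not, up to logarithmic factors.

- **Optimal samples from any weak learner.** The learner may be improper, may recover only a small fraction of the best correlation, and may choose adversarially among valid answers. Our error is nearly linear in the Rademacher complexity of its outputs.
- **The original oracle for convex losses.** A learner for $\mathcal H$ suffices. No thresholds or ReLUs of $\mathcal H$ appear in the oracle or in the bound.
- **Deterministic predictors.** The output is a fixed function of $\mathrm{poly}(1/\gamma\varepsilon)$ hypotheses returned by the learner.
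- **A tight barrier for the online route.** With an approximate oracle, the optimal regret for i.i.d. contexts and adversarial labels is of order $d^{1/4}T^{3/4}$. Converting such a regret bound gives $d/\varepsilon^4$ samples.

**Organization.** Section 1.1 states the results and explains the method. Section 1.2 discusses related work. Sections 2–5 prove the omniprediction theorem, and Section 6 proves the online bounds.

### 1.1 Overview of Contributions

**Basic Preliminaries.** Losses map $[0,1]\times\{0,1\}$ to $[-1,1]$, hypotheses map $\mathcal X$ to $[0,1]$, and $\Delta\ell(a)=\ell(a,1)-\ell(a,0)$. The class $\mathcal L_{\rm cvx}$ consists of the losses that are convex and $1$-Lipschitz in $a$. The class $\mathcal L_{\rm BV}$ consists of the losses for which $\Delta\ell$ has total variation at most $4$. It contains all $1$-Lipschitz losses and all proper losses.

A *query* $w$ is a finite list of points $x_i$ with real weights $w_i$. We write $\langle w,f\rangle=\sum_i w_if(x_i)$.

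**Definition (Weak learner, after [KK09]).** Let $\mathcal C,\mathcal B$ be classes of functions $\mathcal X\to[-1,1]$, and let $0<\gamma\le1$. A $(\gamma,\alpha)$-weak learner for $\mathcal C$ answers each query $w$ with some $b\in\mathcal B$ such that
$$\sup_{c\in\mathcal C}\langle w,c\rangle\le \frac{\langle w,b\rangle}{\gamma}+\alpha\|w\|_1 .\tag{1}$$
The answer may depend on everything that has happened so far.

Exact ERM is the case $\gamma=1$, $\alpha=0$, $\mathcal B=\mathcal C$.

#### 1.1.1 Offline Omniprediction

**Theorem 1.** Let $(\mathcal L,\mathcal C)$ be a row of the table below. Suppose we have a $(\gamma,\alpha)$-weak learner for $\mathcal C$ whose output class satisfies $\mathsf{rad}_n(\mathcal B)\le\sqrt{d/n}$ for all $n$, and that $\alpha$ is at most a small constant times $\varepsilon$. There is a polynomial-time algorithm that, with probability $1-\delta$, outputs a deterministic $(\mathcal L,\mathcal H,\varepsilon)$-omnipredictor. It uses $\tilde O(d/(\gamma\varepsilon)^2)$ samples and $\tilde O(\gamma^{-2}\varepsilon^{-5})$ calls to the learner.

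| Loss class $\mathcal L$ | Weak learner for $\mathcal C$ |
|---|---|
| $\mathcal L_{\rm cvx}$ | $\mathcal H$ |
| $\mathcal L_{\rm BV}$ | $\mathrm{Th}\circ\mathcal H$, the $\pm1$-valued thresholds of hypotheses |
| any class | $\frac12\Delta\mathcal L\circ\mathcal H$ |

In the last two rows, $O((d+\log\frac1\delta)/(\gamma\varepsilon)^2)+\tilde O(1/\varepsilon^2)$ samples suffice.

For Boolean $\mathcal B$, one can take $d=O(\mathrm{VC}(\mathcal B))$. Theorem 5.1 gives the bound for arbitrary, distribution-dependent Rademacher complexity.

The rate is optimal in $d$, $\gamma$ and $\varepsilon$ up to logarithms. Let $\mathcal H$ be all Boolean functions on $d/\gamma^2$ points, and let the learner return $\gamma$ times the exact maximizer. Then $\mathsf{rad}_n(\mathcal B)=O(\sqrt{d/n})$, while the single loss $|a-y|$ already needs $\Omega(d/(\gamma\varepsilon)^2)$ samples.

The usual indistinguishability argument [GHK+23] gives one forecast two jobs. It must certify that no hypothesis has small loss, and it must itself have small loss. The first job requires the forecast to pass tests out of sample. Since the forecast thresholds a long combination of hypotheses, uniform convergence for those tests costs $d/\varepsilon^4$ samples.

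We give the two jobs to different objects. The certificate is a *witness*: a randomized forecast that is defined only on the training sample and is allowed to see the labels. It may overfit completely. It only bounds the empirical losses of the comparators, and those generalize.

For a given loss, finding the best witness is a convex problem. Its dual minimizes a Lipschitz surrogate loss, which generalizes at the Rademacher rate and can be rounded to a forecast that does not see the label. The witnesses and the forecasts then need to be compared on only $O(1/\varepsilon)$ numbers, one per decision threshold. Exponential weights handles that comparison with one fresh example per round.

#### 1.1.2 The Online Route

In *hybrid online learning* [LM09], contexts $x_t$ are i.i.d. The algorithm sees $x_t$, predicts $q_t\in[-1,1]$, and receives an adversarial label $r_t\in[-1,1]$. Its regret is $\sup_{c\in\mathcal C}\sum_t r_t(c(x_t)-q_t)$. It accesses $\mathcal C$ only through the weak learner.

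**Theorem 2.** Fix $\gamma\in(0,1)$. Let $T$ be sufficiently large, and let $3\ln T\le d\le T$.

1. For every algorithm making at most $e^d$ calls, there is an instance with $\ln|\mathcal C|\le3d$ and a $(\gamma,0)$-weak learner with $\mathcal B=\mathcal C$ on which its expected regret is $\Omega_\gamma(d^{1/4}T^{3/4})$.
2. Given any $(\gamma,0)$-weak learner with $\mathsf{rad}_n(\mathcal B)\le\sqrt{d/n}$ for all $n$, a polynomial-time algorithm has expected regret $O(d^{1/4}T^{3/4}/\gamma)$.

Take $d=\Theta(\log T)$. On the same classes, exact ERM achieves regret $\tilde O(\sqrt T)$ [VBRS26], so any fixed loss of exactness changes the exponent. After rescaling, this game is online learning under the loss $|a-y|$. The lower bound therefore applies to online omniprediction as well.

### 1.2 Discussion of Results and Related Works

**Sample-Optimal Omniprediction.** Wu, Sima and Szpankowski [WSS24] obtained hybrid regret $\tilde O(T^{3/4})$ from exact ERM. Buzaglo and Hazan [BH26] improved this to $\tilde O(\sqrt{dT})$ for Boolean classes. Inserted into the reduction of [OKK25], their learner removes the sample overhead when exact ERM is available. Okoroafor [Oko26] gives a high-probability version that tolerates an additive error of $1$ in the unnormalized ERM objective. The bounds known for real-valued classes are weaker [VBRS26]. For those classes, Theorem 1 appears to be new even with exact ERM.

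Noarov and Roth [NR26] obtain deterministic sample-optimal omnipredictors by enumerating a cover. Gibbs and Tibshirani [GT25] do so for proper losses by solving one classification problem per threshold and merging the solutions. We use their merging step. Convex and bounded variation losses do not split into such problems, because the comparator's loss is not a mixture of threshold losses.

**Weak Oracles.** For general $\mathcal H$, the earlier routes we know from an oracle for $\mathcal H$ to all convex losses pass through multicalibration. That notion needs $\tilde\Omega(\varepsilon^{-3})$ samples [CLNR26]. Casacuberta et al. [CGK+26] reduce omniprediction to polynomially many adaptive calls to a multiaccuracy oracle. For the zero-one loss alone, our problem is agnostic boosting [KMV08, KK09, dCHP26].

**Techniques.** We use the decomposition of proper losses into threshold losses [EGJK16, KLST23], hedging between adjacent forecasts [Fos99, OKK25], and the rescaling of weak hypotheses by $1/\gamma$ [BCHM20]. Our surrogate generalizes the matching loss of a generalized linear model, which appears in omniprediction in [GHK+23, HTY25]. Witnesses that see the label resemble information relaxations in stochastic control [BSS10].

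The online lower bound releases leaders over time, as in [HK16], and hides a planted hypothesis behind random ones, as in [Oko26]. The online upper bound uses the infeasible projections of [KKL09, Gar17].

**What Remains Open.** The weak learner in our lower bound depends on the round number. Theorem 1 tolerates such learners, but we do not know the optimal regret when the learner is a fixed function of its query. Our omnipredictor need not be multiaccurate or calibrated, and we do not determine the sample complexity of multicalibration under weak learning. We have not optimized the number of calls.

## 2 Model and Preliminaries

**Losses.** Extend each loss affinely by $\ell(a,v)=\ell(a,0)+v\Delta\ell(a)$. We assume that a minimizer $k_\ell(v)$ of $\ell(\cdot,v)$ exists, and ties may be broken arbitrarily. The Bayes risk $\underline\ell(v)=\ell(k_\ell(v),v)$ is concave with supergradient $\Delta\ell(k_\ell(v))$. Hence $\Delta\ell(k_\ell(v))$ is nonincreasing in $v$.

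Forecasts lie in the grid $V=\{v_0,\dots,v_m\}$, where $v_i=i/m$. The notation $\tilde O$ hides polylogarithmic factors in $d$, $1/\varepsilon$, $1/\gamma$ and $1/\delta$.

**Weak Learners.** We assume that $\mathcal C$ and $\mathcal B$ are closed under negation and contain the constant $1$. To arrange this, query both $w$ and $-w$, and return the best among $\pm1$ and the two answers with either sign.

A weak learner in the sense of [KMV08] finds correlation $\beta$ whenever correlation $\alpha$ is available. Run it with the labels damped by the factors $1,\frac12,\frac14,\dots$ down to $\alpha/2$, and keep the best answer. This gives (1) with $\gamma=\beta/2\alpha$. Theorem 1 then gives error $O(\alpha)$ from $\tilde O(d/\beta^2)$ samples.

**Standard Facts** (see [MRT18]). For a sample $z_1,\dots,z_n$, let $\hat{\mathbb E}$ be the empirical mean. Let $\widehat{\mathsf{rad}}(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1n\sum_i\sigma_if(z_i)$, and let $\mathsf{rad}_n$ be its expectation over the sample.

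- Taking convex hulls and composing with $1$-Lipschitz maps do not increase $\widehat{\mathsf{rad}}$.
- The class $\{\max(f,g):f\in\mathcal F,g\in\mathcal G\}$ has complexity at most $\widehat{\mathsf{rad}}(\mathcal F)+\widehat{\mathsf{rad}}(\mathcal G)$.
- If $|f|\le M$ on $\mathcal F$, then $\sup_f|\hat{\mathbb E}f-\mathbb Ef|\le2\,\mathsf{rad}_n(\mathcal F)+O(M\sqrt{\log(2/\delta)/n})$ with probability $1-\delta$.
- Hedge, run for $N$ rounds on $k$ experts with gains in $[-M,M]$, has average regret $O(M\sqrt{\ln k/N})$.

## 3 Omniprediction via a Convex Surrogate

### 3.1 Certificates for Notable Loss Classes

For a class $\mathcal F$ closed under negation, define
$$\mathcal P(\mathcal F)=\mathrm{conv}\{(x,v)\mapsto \mathbf 1[v\le\theta]\,f(x):\ \theta\in V,\ f\in\mathcal F\}.$$
For $u:V\to\mathbb R$, put $\|u\|_{\rm var}=|u(1)|+\sum_i|u(v_i)-u(v_{i-1})|$. Summation by parts shows that $u(v)f(x)\in\|u\|_{\rm var}\,\mathcal P(\mathcal F)$ for every $f\in\mathcal F$.

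**Definition 3.1.** Let $\lambda\ge1$. The class $\mathcal C$ *$\lambda$-certifies* $(\mathcal L,\mathcal H)$ if for every $\ell\in\mathcal L$, $h\in\mathcal H$ and $m$, some $G\in\lambda\mathcal P(\mathcal C)$ satisfies
$$\ell(h(x),y)\ge\underline\ell(v)+G(x,v)(y-v)-\tfrac1m\qquad\text{for all }x\in\mathcal X,\ y\in\{0,1\},\ v\in V.\tag{2}$$

**Lemma 3.2.** The three rows of Theorem 1 are certified with $\lambda=14$, $6$ and $2$, respectively.

*Proof.* For every loss,
$$\ell(a,y)=\ell(a,v)+\Delta\ell(a)(y-v)\ge\underline\ell(v)+\Delta\ell(a)(y-v).$$
So (2) holds whenever $G$ is uniformly within $1/m$ of $\Delta\ell\circ h$. This proves the third row.

For the second row, we may take $\mathrm{Th}$ to contain both strict and weak thresholds, since together with the constants they give the same labelings of finite sets. Write $\Delta\ell=\Delta\ell(0)+f_+-f_-$, where $f_\pm$ are nondecreasing, vanish at $0$, and satisfy $f_+(1)+f_-(1)\le4$. Each $f_\pm$ is within $\eta$ of $\eta\sum_{j\ge1}\mathbf 1[f_\pm\ge j\eta]$, and each indicator is the average of $1$ and a threshold. Thus $\Delta\ell\circ h$ is a uniform limit of functions in $6\,\mathrm{conv}(\mathcal C)$.

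For the first row, replace each $\ell(\cdot,y)$ by a Bernstein polynomial and mix in a small multiple of $a^2/2$. The new loss is smooth, strictly convex and still in $\mathcal L_{\rm cvx}$, and it can be made uniformly within $1/2m$ of $\ell$. It suffices to prove (2) for such a loss without the term $1/m$.

The minimizer $k=k_\ell(v)$ lies between $k_\ell(0)$ and $k_\ell(1)$. On that interval one of the two functions $\ell(\cdot,y)$ increases and the other decreases, so $\Delta\ell$ is strictly monotone. Since $\Delta\ell(k_\ell(v))$ is monotone in $v$, so is $k_\ell(v)$.

Let primes denote derivatives in the action. Convexity and the optimality condition $\ell'(k,v)(a-k)\ge0$ give
$$\ell(a,y)\ge\ell(k,y)+\ell'(k,y)(a-k)\ge\underline\ell(v)+\big[u_0(v)+u_1(v)\,a\big](y-v),$$
where $u_1(v)=\Delta\ell'(k)$ and $u_0(v)=\Delta\ell(k)-k\Delta\ell'(k)$.

The function $\Delta\ell'$ is a difference of two monotone functions with values in $[-1,1]$. It is bounded by $2$ and has variation at most $4$, so $\|u_1\|_{\rm var}\le6$. The function $\Delta\ell(a)-a\Delta\ell'(a)$ is bounded by $4$ and has derivative $-a\Delta\ell''(a)$, so $\|u_0\|_{\rm var}\le8$. Take $G(x,v)=u_0(v)+u_1(v)h(x)$. ∎

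### 3.2 The Surrogate

Let $\mathcal M=\{\mu\in\mathbb R^m_{\ge0}:\|\mu\|_1\le1\}$. For $1\le i\le m$ and $\mu\ge0$, define the threshold losses, their mixtures and the corresponding Bayes risks:
$$e_i(p,y)=\mathbf 1[p\ge v_i](v_i-y),\qquad e_\mu=\sum_i\mu_ie_i,\qquad \underline e_\mu(v)=e_\mu(v,v)=\sum_i\mu_i\min(0,v_i-v).$$
The *surrogate loss* is
$$\Phi_{\mu,G}(x,y)=\max_{v\in V}\big\{\underline e_\mu(v)+G(x,v)(y-v)\big\}.$$
It is convex and positively homogeneous in $(\mu,G)$. The next lemma shows that it is enough to compete with the surrogate.

**Lemma 3.3.** Let $\mathcal C$ $\lambda$-certify $(\mathcal L,\mathcal H)$. Suppose $p:\mathcal X\to V$ satisfies
$$\mathbb E\,e_\mu(p(x),y)\le\mathbb E\,\Phi_{\mu,G}+\eta\qquad\text{for all }\mu\in\mathcal M,\ G\in\lambda\mathcal P(\mathcal C).\tag{3}$$
Then $p$ is an $(\mathcal L,\mathcal H,4\eta+5/m)$-omnipredictor.

*Proof.* Fix $\ell$ and $h$. The affine function $y\mapsto\ell(k_\ell(v_i),y)-\ell(k_\ell(v_{i-1}),y)$ is nonnegative at $v_{i-1}$ and nonpositive at $v_i$. So it equals $\mu_i(\theta_i-y)$ for some $\mu_i\ge0$ and $\theta_i\in[v_{i-1},v_i]$. The slopes telescope, giving $\|\mu\|_1\le4$.

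Put $A(y)=\ell(k_\ell(0),y)$, which has slope $s\in[-2,2]$. Summing over $i$ gives, for all $v\in V$ and $y\in[0,1]$,
$$0\le A(y)+e_\mu(v,y)-\ell(k_\ell(v),y)\le4/m.\tag{4}$$
Take $G$ from (2). Using (4) at $y=v$, and $A(v)=A(y)-s(y-v)$, we get
$$\ell(h(x),y)\ge A(y)+\underline e_\mu(v)+(G(x,v)-s)(y-v)-5/m .$$
Maximizing over $v$ yields $\ell(h(x),y)\ge A(y)+\Phi_{\mu,G-s}(x,y)-5/m$. Also $\ell(k_\ell(p(x)),y)\le A(y)+e_\mu(p(x),y)$ by (4). Now apply (3) to $\mu/4\in\mathcal M$ and $(G-s)/4\in\lambda\mathcal P(\mathcal C)$. ∎

The maximizing $v$ in the surrogate depends on the label. Even so, a forecast that does not see the label can match the surrogate's value.

**Lemma 3.4 (Rounding).** For $\mu\in\mathcal M$ and any $G$, there is a forecast $p_{\mu,G}(x;\zeta)\in V$, computable in polynomial time from $G(x,\cdot)$ and a uniform seed $\zeta\in[0,1]$, such that
$$\mathbb E_\zeta\, e_\mu(p_{\mu,G}(x;\zeta),y)\le\Phi_{\mu,G}(x,y)+1/m\qquad\text{for all }x\text{ and }y\in\{0,1\}.$$

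*Proof.* Fix $x$, and let $F(y)=(1-y)\Phi_{\mu,G}(x,0)+y\,\Phi_{\mu,G}(x,1)$. Using the same $v$ in both maxima shows that $F(v)\ge\underline e_\mu(v)$ for $v\in V$, because the terms containing $G$ cancel.

Let $\sigma_i$ be the slope of the affine function $e_\mu(v_i,\cdot)-F$. This function is nonpositive at $v_i$, so
$$e_\mu(v_i,y)-F(y)\le\sigma_i(y-v_i).$$
Note that $\sigma_{i-1}-\sigma_i=\mu_i$. If $\sigma_0\le0$, forecast $0$. Otherwise, if $\sigma_m\ge0$, forecast $1$. In both cases the right side is nonpositive.

In the remaining case, choose $i$ with $\sigma_{i-1}>0\ge\sigma_i$, and choose $\pi\in[0,1]$ with $\pi\sigma_{i-1}+(1-\pi)\sigma_i=0$. Forecast $v_{i-1}$ if $\zeta<\pi$ and $v_i$ otherwise. The right side has expectation $\pi\sigma_{i-1}/m\le\mu_i/m$. ∎

## 4 Uniform Convergence for the Surrogate

From now on $\Lambda=\lambda/\gamma$, and
$$\varepsilon_n=\Lambda\Big(\mathsf{rad}_n(\mathcal B)\log n+\sqrt{\log(2/\delta)/n}\Big)+\lambda\alpha .$$

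**Proposition 4.1.** With probability $1-\delta$ over $n\ge2$ examples, $|\hat{\mathbb E}\Phi_{\mu,G}-\mathbb E\Phi_{\mu,G}|=O(\varepsilon_n)$ simultaneously for all $\mu\in\mathcal M$ and all $G\in\Lambda\mathcal P(\mathcal B)\cup\lambda\mathcal P(\mathcal C)$.

A maximum of $m$ functions can cost a factor polynomial in $m$ in Rademacher complexity. Here the functions lie along a short path, which reduces the cost to a logarithm.

Let $\mathcal K$ be a convex class of functions bounded by $1$ and closed under negation. Call $(F_0,\dots,F_m)$ a *path of length $t$* if $F_0\in t_0\mathcal K$ and $F_i-F_{i-1}\in t_i\mathcal K$, where $t_i\ge0$ and $\sum_it_i\le t$. Lengths add when paths are added.

**Lemma 4.2.** For every integer $k\ge0$, the class of functions $\max_iF_i$, over all paths of length $1$, has empirical Rademacher complexity at most $(1+k/2)\,\widehat{\mathsf{rad}}(\mathcal K)+2^{-k}$.

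*Proof.* Let $r=\widehat{\mathsf{rad}}(\mathcal K)$, and define
$$\mathcal F_k=\Big\{\max_{0\le i<2^k}(u_1+\dots+u_i):\ u_1,u_2,\ldots\in\mathcal K\Big\},\qquad \mathcal F_0=\{0\}.$$
Splitting the indices in half writes each member of $\mathcal F_{k+1}$ as $\max(f,\,u+f')$, with $f,f'\in\mathcal F_k$ and $u\in2^k\mathcal K$. Hence $\widehat{\mathsf{rad}}(\mathcal F_{k+1})\le2\,\widehat{\mathsf{rad}}(\mathcal F_k)+2^kr$. By induction, $\widehat{\mathsf{rad}}(\mathcal F_k)\le k2^{k-1}r$.

Given a path of length $1$, interpolate it linearly so that $F(t_1+\dots+t_i)=F_i$, and keep it constant afterwards up to time $1$. Then $F(t')-F(t)\in|t'-t|\,\mathcal K$ and $\max_tF(t)=\max_iF_i$. Restricting $t$ to the multiples of $2^{-k}$ below $1$ changes this maximum by at most $2^{-k}$. The restricted maximum belongs to $\mathcal K+2^{-k}\mathcal F_k$. ∎

*Proof of Proposition 4.1.* Let $\mathcal K=\mathrm{conv}(\mathcal B\cup y\mathcal B\cup(1-y)\mathcal B)$. It contains $b(x)(y-v)$ for all $b\in\mathcal B$ and $v\in[0,1]$, and $\widehat{\mathsf{rad}}(\mathcal K)\le3\,\widehat{\mathsf{rad}}(\mathcal B)$.

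The path $i\mapsto\mathbf 1[v_i\le\theta]\,b(x)(y-v_i)$ has length $3$. It starts in $\mathcal K$, takes at most $m$ steps equal to $-b/m$, and jumps to zero at most once. The path of constants $i\mapsto\underline e_\mu(v_i)$ has length $1$. So for $G\in\Lambda\mathcal P(\mathcal B)$, the function $\Phi_{\mu,G}$ is the maximum along a path of length $4\Lambda$. Lemma 4.2 with $k=\lceil\log_2n\rceil$ bounds the complexity of these functions by $O(\Lambda\,\widehat{\mathsf{rad}}(\mathcal B)\log n+\Lambda/n)$.

Now restrict all functions to the sample. Inequality (1) compares support functions, and gives
$$\mathcal C\subseteq\gamma^{-1}\overline{\mathrm{conv}}(\mathcal B)+[-\alpha,\alpha]^n.$$
So each $G\in\lambda\mathcal P(\mathcal C)$ is at uniform distance at most $\lambda\alpha$ from $\Lambda\mathcal P(\mathcal B)$ on the sample. Including these $G$ adds at most $\lambda\alpha$ to the complexity. Since $|\Phi_{\mu,G}|\le2\Lambda$, the standard deviation bound finishes the proof. ∎

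**Remark 4.3.** In the last two rows of Theorem 1, the certificates $G$ do not depend on $v$. We may then replace $\mathcal P(\cdot)$ by $\mathrm{conv}(\cdot)$ throughout, and use only $\theta=1$ in Algorithm 1 below. The increments of $\underline e_\mu(v)-G(x)v$ along the grid are nonincreasing, so
$$\Phi_{\mu,G}(x,y)=yG(x)+\frac1m\sum_{i=1}^m\Big(-G(x)-\sum_{j<i}\mu_j\Big)_+ .$$
For $G\in\Lambda\,\mathrm{conv}(\mathcal B)$, contraction bounds the complexity of these functions by $3\Lambda\,\widehat{\mathsf{rad}}(\mathcal B)$. The factor $\log n$ disappears from $\varepsilon_n$.

## 5 Offline Omniprediction from a Weak Learner

**Theorem 5.1.** Let $\mathcal C$ $\lambda$-certify $(\mathcal L,\mathcal H)$, and let $\varepsilon,\delta\in(0,1/2)$. Given a $(\gamma,\alpha)$-weak learner for $\mathcal C$, Algorithm 2 has the following properties.

- It uses $n+\tilde O(\varepsilon^{-2})$ examples, $\tilde O(\Lambda^2\varepsilon^{-5})$ calls, and polynomial time.
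- Its output is a deterministic function of $\tilde O(\Lambda^2\varepsilon^{-3})$ of the learner's answers.
- With probability $1-O(\delta)$, its output is an $(\mathcal L,\mathcal H,O(\varepsilon+\varepsilon_n))$-omnipredictor.

Theorem 1 follows from Lemma 3.2 and Remark 4.3, after rescaling $\varepsilon$ and $\delta$.

**Overview of the Algorithm.** Let $m$ be the least power of two that is at least $1/\varepsilon$. Set $N=\lceil\Lambda^2\varepsilon^{-2}\ln(m+1)\rceil$ and $T=\lceil\varepsilon^{-2}\ln(m/\delta)\rceil$. One sample $S$ of size $n$ is used for every call to the learner, and $\hat{\mathbb E}$ refers to $S$. Algorithm 1 minimizes the surrogate for a given $\mu$ and records the lower bound that its witnesses $Q_s$ prove. Algorithm 2 chooses the vectors $\mu$ and combines the resulting forecasts.

> **Algorithm 1: Solve($\mu$).** For $s=1,\dots,N$:
>
> 1. For each example $z=(x,y)$ in $S$, let $Q_s(z)$ be the Hedge distribution on $V$ after the gains $\underline e_\mu(v)+G_r(x,v)(y-v)$, for $r<s$.
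> 2. For each $\theta\in V$, call the learner on the query $w_\theta$ that gives example $z$ the weight $\frac1n\mathbb E_{v\sim Q_s(z)}\big[\mathbf 1[v\le\theta](v-y)\big]$. Let $\theta$ and $b$ be the threshold and answer with the largest $\langle w_\theta,b\rangle$.
> 3. Set $G_s(x,v)=\Lambda\mathbf 1[v\le\theta]b(x)$, $\ \kappa_s=\Lambda\langle w_\theta,b\rangle$, and $\varphi_s(i)=\hat{\mathbb E}\,\mathbb E_{v\sim Q_s(z)}\min(0,v_i-v)$.
>
> Return the averages $(G,\varphi,\kappa)$ over $s$.

> **Algorithm 2: Omniprediction.** Draw $S$. Start Hedge on experts $0,1,\dots,m$, where expert $0$ always gains $0$. For $t=1,\dots,T$:
>
> 1. Let $\mu^t\in\mathcal M$ be the weights of experts $1,\dots,m$, and let $(G^t,\varphi^t,\kappa^t)=\text{Solve}(\mu^t)$.
> 2. Draw a seed $\zeta_t$ and set $p_t=p_{\mu^t,G^t}(\,\cdot\,;\zeta_t)$.
> 3. Draw a fresh example $(x_t,y_t)$. Give expert $i$ the gain $g^t(i)=e_i(p_t(x_t),y_t)-\varphi^t(i)$.
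>
> Draw $\lceil\varepsilon^{-2}\ln(mT/\delta)\rceil$ fresh examples. For each $i$, let $p_{t(i)}$ minimize the average of $e_i$ on them, and put $A_i=\{x:p_{t(i)}(x)\ge v_i\}$. Apply Lemma 5.3 to obtain $A_1'\supseteq\dots\supseteq A_m'$. Output $p(x)=\frac1m|\{i:x\in A_i'\}|$.

### 5.1 Minimizing the Surrogate

**Lemma 5.2.** The output of Solve($\mu$) satisfies $G\in\Lambda\mathcal P(\mathcal B)$ and $\varphi\in[-1,0]^m$. Moreover:

1. $\hat{\mathbb E}\Phi_{\mu,G}\le\langle\mu,\varphi\rangle-\kappa+O(\varepsilon)$.
2. $\hat{\mathbb E}\Phi_{\mu',G'}\ge\langle\mu',\varphi\rangle-\kappa-\lambda\alpha$ for *every* $\mu'\in\mathcal M$ and $G'\in\lambda\mathcal P(\mathcal C)$.

*Proof.* The first sentence is immediate from step 3.

At example $z$, the best fixed $v$ has average gain exactly $\Phi_{\mu,G}(z)$. The expected gain of $Q_s$ in round $s$, averaged over $S$, is $\langle\mu,\varphi_s\rangle-\kappa_s$. The gains are bounded by $2\Lambda$, so the regret bound of Hedge gives part 1.

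For part 2, inequality (1) and $\|w_\theta\|_1\le1$ give, in each round $s$,
$$\hat{\mathbb E}\,\mathbb E_{v\sim Q_s(z)}\big[G'(x,v)(v-y)\big]\le\lambda\max_\theta\sup_{c\in\mathcal C}\langle w_\theta,c\rangle\le\kappa_s+\lambda\alpha .$$
A maximum over $v$ is at least the average under $Q_s(z)$. Hence $\hat{\mathbb E}\Phi_{\mu',G'}\ge\langle\mu',\varphi_s\rangle-\kappa_s-\lambda\alpha$. Average over $s$. ∎

### 5.2 Merging into One Deterministic Predictor

For $A\subseteq\mathcal X$, let $R_i(A)=\mathbb E[\mathbf 1_A(x)(v_i-y)]$. This is additive in $A$ and nondecreasing in $i$. The following is the ensembling step of Gibbs and Tibshirani [GT25]. We include a proof in our notation.

**Lemma 5.3.** Given sets $A_1,\dots,A_m$ and $\tilde O(\varepsilon^{-2})$ fresh examples, one can compute sets $A_1'\supseteq\dots\supseteq A_m'$ such that, with probability $1-\delta$, $R_i(A_i')\le R_i(A_i)+\varepsilon$ for all $i$. The new sets are given by polynomial-size Boolean circuits over the old ones.

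*Proof.* Merge nested chains pairwise in $\log_2m$ levels, with a fresh sample at each level. It suffices to show that one merge increases each $R_l$ by at most $2\tau$, where $\tau=\varepsilon/(2\log_2m)$.

Let the two chains be $A_a\supseteq\dots\supseteq A_k$ and $A_{k+1}\supseteq\dots\supseteq A_b$. For $i\le k<j$, put $W_{ij}=A_j\setminus A_i$. By Hoeffding's inequality, the sample estimates all the numbers $R_i(W_{ij})$ and $R_j(W_{ij})$ within $\tau$.

We partition $W_{k,k+1}$ into two sets $U$ and $Z$, and define $A_i'=A_i\cup U$ for $i\le k$ and $A_j'=A_j\setminus Z$ for $j>k$. Any partition gives a nested chain. The increase is $R_i(U\setminus A_i)$ at an index $i\le k$, and $-R_j(Z\cap A_j)$ at an index $j>k$.

Keep two pointers $i\le k<j$ such that every index strictly between them has increase at most $2\tau$. Maintain also one of two states:

- **(Z)** $U\setminus A_{i'}=\emptyset$ for all $i'\le i$, and $Z\cap A_{j'}=W_{ij'}$ for all $j'\ge j$.
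- **(U)** $Z\cap A_{j'}=\emptyset$ for all $j'\ge j$, and $U\setminus A_{i'}=W_{i'j}$ for all $i'\le i$.

Start in state (Z), with $i=k$, $j=k+1$ and $U=\emptyset$.

In state (Z), the increase at $j$ is $-R_j(W_{ij})$. If its estimate is at most $\tau$, increment $j$. Otherwise $R_j(W_{ij})<0$, and we move $W_{ij}$ from $Z$ to $U$. This adds the whole of $W_{ij}$, disjointly, to each $A_l'$ with $i\le l\le j$. It lowers each of their costs, since $R_l(W_{ij})\le R_j(W_{ij})<0$. State (U) now holds and the increase at $i$ is negative, so decrement $i$.

State (U) is symmetric. If the estimate of $R_i(W_{ij})$ is at most $\tau$, decrement $i$. Otherwise $R_l(W_{ij})\ge R_i(W_{ij})>0$ for $i\le l\le j$. Moving $W_{ij}$ to $Z$ then lowers all these costs and restores state (Z), and we increment $j$.

Stop when a pointer leaves its chain. The current state shows that every remaining index of the other chain has increase zero. ∎

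### 5.3 Proof of Theorem 5.1

The resource bounds follow from the choices of $m$, $N$ and $T$. For a forecast $q$, let $R(q)\in\mathbb R^m$ have coordinates $\mathbb E\,e_i(q(x),y)$. Fix a sample $S$ satisfying Proposition 4.1. That proposition covers all $\mu$ and $G$, so it applies to the adaptively chosen pairs $(\mu^t,G^t)$.

With probability $1-O(\delta)$, the following holds for all $\mu\in\mathcal M$:
$$\begin{aligned}
\frac1T\sum_t\langle\mu,R(p_t)-\varphi^t\rangle
&\le\frac1T\sum_t\langle\mu,g^t\rangle+O(\varepsilon)\\
&\le\frac1T\sum_t\langle\mu^t,g^t\rangle+O(\varepsilon)\\
&\le\frac1T\sum_t\big(\mathbb E\Phi_{\mu^t,G^t}-\langle\mu^t,\varphi^t\rangle\big)+O(\varepsilon)\\
&\le-\frac1T\sum_t\kappa^t+O(\varepsilon+\varepsilon_n).
\end{aligned}$$
The first line is Azuma's inequality in each of the $m$ coordinates. The second is the regret bound of Hedge. The third is Lemma 3.4 together with Azuma's inequality, since $\mu^t,G^t,\varphi^t$ are fixed before $\zeta_t,x_t,y_t$ are drawn. The fourth uses Proposition 4.1 and Lemma 5.2(1).

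Let $\bar R=\frac1T\sum_tR(p_t)$. Rearranging, and then applying Lemma 5.2(2) and Proposition 4.1, we get for every $G\in\lambda\mathcal P(\mathcal C)$
$$\langle\mu,\bar R\rangle\le\frac1T\sum_t\big(\langle\mu,\varphi^t\rangle-\kappa^t\big)+O(\varepsilon+\varepsilon_n)\le\mathbb E\Phi_{\mu,G}+O(\varepsilon+\varepsilon_n).$$

Finally, $p(x)\ge v_i$ exactly when $x\in A_i'$. By Lemma 5.3 and Hoeffding's inequality for the choice of $t(i)$, with probability $1-O(\delta)$ every $i$ satisfies
$$R(p)_i=R_i(A_i')\le\min_tR(p_t)_i+O(\varepsilon)\le\bar R_i+O(\varepsilon).$$
Since $\mu\ge0$ and $\|\mu\|_1\le1$, the forecast $p$ satisfies (3) with $\eta=O(\varepsilon+\varepsilon_n)$. Lemma 3.3 completes the proof. ∎

## 6 Hybrid Online Learning from a Weak Learner

### 6.1 Lower Bound

**Overview.** In each block of rounds, the labels are a new noisy copy of a hidden function. One block carries too little signal to stand out from random hypotheses. The signal in completed blocks is captured by a decoy that predicts little about the next block. An approximate learner can therefore keep returning decoys and random hypotheses.

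We use the following result on random polytopes.

**Lemma 6.1 ([GH02]).** There is an absolute constant $c_0>0$ such that, for all sufficiently large $D$ and all $M\ge D^2$, some set $\Xi\subseteq\{\pm1\}^D$ of size at most $M$ satisfies
$$\mathrm{conv}(\pm\Xi)\supseteq c_0\big\{f\in[-1,1]^D:\ \|f\|_2\le\sqrt{\ln(M/D)}\big\}.$$

*Proof of Theorem 2(1).* Let contexts be uniform on a domain of size $D=T^2$, and take $\Xi$ from Lemma 6.1 with $M=\lfloor e^{2d}\rfloor$. Then $\ln(M/D)\ge d$. Comparing support functions, every $w\in\mathbb R^D$ satisfies
$$\max_{\xi\in\Xi}|\langle w,\xi\rangle|\ge c_0\|w\|_*,\qquad\text{where }\ \|w\|_*=\min_{w=w'+w''}\big(\|w'\|_1+\sqrt d\,\|w''\|_2\big).\tag{5}$$

*The instance.* Set
$$\beta=\min\{1,\ c_0(1/\gamma-1)/4\},\qquad\rho=\tfrac\beta{12}(d/T)^{1/4},\qquad L=\lfloor d/\rho^2\rfloor,\qquad k=\lceil T/L\rceil .$$
Then $k\rho^2\le2T\rho^4/d+\rho^2\le\beta^2/36$.

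Independently at each point $x$, draw a uniform sign $s(x)$. Given $s(x)$, draw independent signs $a_1(x),\dots,a_k(x)$ with mean $\rho s(x)$. The decoys are
$$b_j(x)=\mathbb E[s(x)\mid a_1(x),\dots,a_j(x)]=\tanh\Big(\mathrm{artanh}(\rho)\sum_{i\le j}a_i(x)\Big),\qquad b_0=0 .$$
Since $\mathrm{artanh}(\rho)\le2\rho$, we have
$$|b_j-b_{j-1}|\le2\rho,\qquad \mathbb E|b_j(x)|\le2\rho\sqrt{k+k^2\rho^2}\le\beta/2.\tag{6}$$

Let $\mathcal C=\pm(\Xi\cup\{1,\beta s,\beta b_1,\dots,\beta b_k\})$, so that $|\mathcal C|\le e^{3d}$. Split the rounds into $k$ blocks of length at most $L$. In block $j$, the label is $r_t=a_j(x_t)$, and the *lazy learner* returns an exact maximizer over $\pm(\Xi\cup\{1,\beta b_1,\dots,\beta b_{j-1}\})$, with ties broken in a fixed order. We first analyze the run with this learner.

*The lazy answers are valid.* Consider a moment in block $j$. Let $I$ be the set of points labeled so far in this block. Condition on the algorithm's coins, the contexts seen so far, the entire functions $a_1,\dots,a_{j-1}$, and the values of $a_j$ on $I$. These determine all past answers, and hence the next query $w$.

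Fix $f\in\{s,b_j,\dots,b_k\}$. Under this conditioning its values at different points are independent. Its mean $\bar f$ equals $b_j$ on $I$ and $b_{j-1}$ elsewhere. By (6), $\|\bar f-b_{j-1}\|_2\le2\rho\sqrt L\le2\sqrt d$.

Let $w=w'+w''$ attain the minimum in (5). By Hoeffding's inequality, $|\langle w'',f-\bar f\rangle|\le2\sqrt d\,\|w''\|_2$ except with probability $2e^{-2d}$. When this holds,
$$|\langle w,f-b_{j-1}\rangle|\le2\|w'\|_1+4\sqrt d\,\|w''\|_2\le4\|w\|_* .$$
Let $\nu$ be the value of the lazy answer. Then $\nu\ge\beta|\langle w,b_{j-1}\rangle|$, and $\nu\ge c_0\|w\|_*$ by (5). Therefore
$$|\langle w,\beta f\rangle|\le(1+4\beta/c_0)\,\nu\le\nu/\gamma .$$
A union bound over the functions $f$ and the at most $e^d$ calls shows that every answer satisfies (1) with $\alpha=0$, except with probability $2(T+1)e^{-d}\le1/T$.

*The regret is large.* The comparator $\beta s$ gains $\beta\rho$ per round in expectation. If $x_t\notin I$, then $r_t$ has conditional mean $\rho\,b_{j-1}(x_t)$ under the conditioning above. Also $\Pr[x_t\in I]\le1/T$. By (6), the algorithm's expected total gain is at most $\beta\rho T/2+1$.

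Finally, let the actual learner give the lazy answer whenever it is valid, and an exact maximizer over $\mathcal C$ otherwise. This is a $(\gamma,0)$-weak learner. The two runs differ with probability at most $1/T$, which changes the expected regret by at most $4$. Averaged over the instance, the expected regret is at least
$$\frac{\beta\rho T}2-5=\frac{\beta^2}{24}\,d^{1/4}T^{3/4}-5 .$$
Some fixed instance attains this bound. ∎

### 6.2 Upper Bound

**Overview.** We run gradient ascent on a reference sample, with one step per block. The weak learner turns the iterate into a function on $\mathcal X$, and turns the block's labels into a gradient.

*Proof of Theorem 2(2).* Use $J=\lfloor T/L\rfloor$ blocks of length $L=\lceil\sqrt{dT}\rceil$. The first block and the leftover rounds cost $O(L)$ regret. Let $Z$ be the contexts of the first block. In this proof, inner products and norms are averages over $Z$, and $\mathrm{clip}$ truncates to $[-1,1]$.

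Let $\mathcal K=\mathrm{conv}(\mathcal B)$. By contraction and a union bound, there is $\tau=\Theta(\sqrt{d/L})$ for which the following holds with probability $1-1/T$. For every block and every $f\in\mathcal K$, the block averages of $|f|$ and of $(|f|-\gamma)_+$ are within $\tau$ of their averages on $Z$. Assume this event. Assume also $\tau\le1$, since the bound is trivial otherwise.

Maintain $z\in[-1,1]^Z$, initially $0$. In each later block, do the following.

1. *Decompose $z$.* Start with $q=0$. While $w=z-q$ has norm greater than $\tau$, query $w$ and receive $b$.
   - If $\langle w,b/\gamma-q\rangle\ge\|w\|^2/2$, move $q$ a fraction $\gamma^2\tau^2/8$ of the way to $b/\gamma$. This lowers $\|z-q\|^2$ by at least $\gamma^2\tau^4/16$.
   - Otherwise (1) gives $\langle w,z-c\rangle>\|w\|^2/2$ for all $c\in\mathcal C$. Set $z\leftarrow\mathrm{clip}(z-w/2)$. This lowers every $\|z-c\|^2$ by at least $\tau^2/4$.

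   After $\mathrm{poly}(1/\gamma\tau)$ steps, we have $q\in\mathcal K/\gamma$ with $\|z-q\|\le\tau$.

2. *Predict with $\mathrm{clip}(q)$.* Let $r(f)$ be the block average of $r_tf(x_t)$. The average of $(|q|-1)_+$ is at most $\tau$ on $Z$, and so at most $2\tau/\gamma$ on the block. Hence $r(\mathrm{clip}(q))\ge r(q)-2\tau/\gamma$.

3. *Find a gradient.* Every $f\in\mathcal K$ has $r(f)\le\langle1,|f|\rangle+\tau$. By the minimax theorem, some $u^*\in[-1,1]^Z$ satisfies $r(f)-\langle u^*,f\rangle\le\tau$ for all $f\in\mathcal K$.

   Start with $u=0$, and repeatedly query the functional $r(\cdot)-\langle u,\cdot\rangle$. If the answer or $-\gamma q$ has value greater than $2\tau$, call it $f$ and set $u\leftarrow\mathrm{clip}(u+\tau f)$. Then $\langle u^*-u,f\rangle>\tau$ before the update, so $\|u-u^*\|^2$ falls by more than $\tau^2$. The loop therefore ends within $\tau^{-2}$ steps (off the good event, we stop it there). At the end,
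   $$r(c)\le\langle u,c\rangle+2\tau/\gamma\quad\text{for all }c\in\mathcal C,\qquad r(q)\ge\langle u,q\rangle-2\tau/\gamma .$$

4. *Update.* Set $z\leftarrow\mathrm{clip}(z+u/\sqrt J)$.

By steps 1–3, the block's regret against $c$ is at most $L(\langle u,c-z\rangle+7\tau/\gamma)$, where $z$ is the iterate after step 1. Step 1 never increases $\|z-c\|$, so the usual telescoping argument for gradient ascent bounds the sum of the terms $\langle u,c-z\rangle$ by $\sqrt J$. The total regret is $O(L\sqrt J+T\tau/\gamma)=O(d^{1/4}T^{3/4}/\gamma)$. ∎

## References

- [BCHM20] N. Brukhim, X. Chen, E. Hazan, S. Moran. Online agnostic boosting via regret minimization. NeurIPS 2020.
- [BH26] G. Buzaglo, E. Hazan. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760.
- [BSS10] D. Brown, J. Smith, P. Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 2010.
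- [CGK+26] S. Casacuberta, P. Gopalan, V. Kanade, O. Reingold, K. Stavropoulos, P. Tankala. Agnostic learning by imitating. arXiv:2611.05346.
- [CLNR26] N. Collina, J. Lu, G. Noarov, A. Roth. The sample complexity of multicalibration. arXiv:2604.21923.
- [dCHP26] A. da Cunha, M. M. Høgsgaard, A. Paudice. Sample-near-optimal agnostic boosting with improved running time. arXiv:2601.11265.
- [EGJK16] W. Ehm, T. Gneiting, A. Jordan, F. Krüger. Of quantiles and expectiles. *JRSS B*, 2016.
- [Fos99] D. Foster. A proof of calibration via Blackwell's approachability theorem. *Games and Economic Behavior*, 1999.
- [Gar17] D. Garber. Efficient online linear optimization with approximation algorithms. NeurIPS 2017.
- [GH02] A. Giannopoulos, M. Hartzoulaki. Random spaces generated by vertices of the cube. *Discrete & Computational Geometry*, 2002.
- [GHK+23] P. Gopalan, L. Hu, M. P. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS 2023.
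- [GKR+22] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. ITCS 2022.
- [GT25] I. Gibbs, R. J. Tibshirani. Sample-efficient omniprediction for proper losses. arXiv:2510.12769.
- [HK16] E. Hazan, T. Koren. The computational power of optimization in online learning. STOC 2016.
- [HTY25] L. Hu, K. Tian, C. Yang. Omnipredicting single-index models with multi-index models. STOC 2025.
- [KK09] A. T. Kalai, V. Kanade. Potential-based agnostic boosting. NeurIPS 2009.
- [KKL09] S. Kakade, A. T. Kalai, K. Ligett. Playing games with approximation algorithms. *SIAM Journal on Computing*, 2009.
- [KLST23] R. Kleinberg, R. Paes Leme, J. Schneider, Y. Teng. U-calibration: forecasting for an unknown agent. COLT 2023.
- [KMV08] A. T. Kalai, Y. Mansour, E. Verbin. On agnostic boosting and parity learning. STOC 2008.
- [LM09] A. Lazaric, R. Munos. Hybrid stochastic-adversarial on-line learning. COLT 2009.
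- [MRT18] M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*, 2nd ed. MIT Press, 2018.
- [NR26] G. Noarov, A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557.
- [OKK25] P. Okoroafor, R. Kleinberg, M. P. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205.
- [Oko26] P. Okoroafor. The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363.
- [VBRS26] S. Voitovych, A. Block, A. Rakhlin, A. Shetty. Oracle-efficient and parameter-free agnostic smoothed online learning. arXiv:2610.10499.
- [WSS24] C. Wu, J. Sima, W. Szpankowski. Oracle-efficient hybrid online learning with unknown distribution. COLT 2024.
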